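\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\Mq}{\mathcal M_{\ge}^N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Accelerating the quasi-orthogonal inverse-operator method\\
for many Schr\"odinger eigenpairs by the choice of time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-stage scheme of Wang and Zhou computes the first $N$ eigenpairs of a coercive Schr\"odinger operator with $\lambda_N<\lambda_{N+1}$ without orthogonalization. It is known to converge exponentially, at an unspecified rate, for small time steps and nearly minimal initial energy. We show that the same scheme can be accelerated through its time steps alone. Let $\kappa=\lambda_1^{-1}/(\lambda_N^{-1}-\lambda_{N+1}^{-1})$. For all initial data in the quasi-Stiefel set whose overlap matrix with the target eigenfunctions is invertible, a predetermined sequence of steps gives convergence in the energy norm with the factor $2^{-1/(5\sqrt\kappa)}$ per step. The earlier step restriction permits no worst-case factor below $1-1/(4N\kappa)$. The steps are computed from bounds for the spectrum and for the initial error. The rate holds after $O((\sqrt\kappa+\lambda_N/\lambda_1)\log 2\kappa)$ steps, with a constant polynomial in the bound for the initial error. For the subspace error, a modified sequence attains the asymptotic factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and no choice of steps does better in the worst case. Both stages are assumed to be solved exactly.
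\end{abstract}

\noindent\textbf{Key words.} eigenvalue problem, quasi-orthogonality, Schr\"odinger operator, Chebyshev time steps, acceleration

\noindent\textbf{MSC codes.} 65N25, 65N12, 65F15

\section{Introduction}

Electronic structure calculations call for a large number of mutually orthogonal eigenfunctions of a Schr\"odinger operator. Block Krylov methods and Chebyshev-filtered subspace iteration need a number of iterations proportional to the inverse square root of the spectral gap, but they orthogonalize their bases repeatedly \cite{Saad}. We ask whether an iteration designed to avoid orthogonalization can have the same dependence on the gap.

Such iterations arise from evolution equations. Dai et al.\ \cite{DWZ} constructed orthogonality-preserving schemes for the Kohn--Sham model, and Chu et al.\ \cite{CDWZ} obtained mesh-independent time steps for linear problems by using the inverse operator $\G$. Wang and Zhou \cite{WZ25,WZ26} admitted nonorthogonal initial data. In \cite{WZ} they proposed a two-stage discretization of $U'=\G U-U\ip{\G U}{U}$, which is Oja's flow \cite{YHM} for $\G$. Their main result \cite[Theorem 4.7]{WZ} is an error bound $C\rho^n$ with some $\rho<1$. It requires the initial energy to lie within $(\lambda_{N+1}-\lambda_N)/4$ of the minimum, and its step restriction implies $\tau_n\le\lambda_1/(4N)$. They name accelerated algorithms as a direction for further work.

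Related results are available on the Grassmann manifold. Steepest descent converges from geodesic distance less than $\pi/2$, with complexity inversely proportional to the gap $\delta$ \cite{AV}. Alimisis et al.\ \cite{AVV} reached the order $\delta^{-1/2}$, up to logarithms, with a momentum method started within $O(\delta^{3/4})$ of the solution.

Acceleration without momentum goes back to Young's Chebyshev steps for linear systems \cite{Young}; see \cite{Leb} for a single eigenpair. Lebedev and Finogenov \cite{LF} found a stable ordering of these steps. Agarwal et al.\ \cite{AGZ} bounded its partial products, and also considered the reversed ordering and cycles of doubling length. These linear results do not transfer automatically to nonlinear iterations. On general smooth strongly convex functions, predetermined steps reduce the exponent of the condition number to about $0.786$ \cite{AP} and no further \cite{LY,JH}. Linearization at the limit justifies Chebyshev steps only in a neighborhood that may shrink with the degree, as noted in \cite{ZC}. Adaptively clipped Chebyshev steps have been used to find stationary points of nonconvex functions \cite{LZZ}.

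We keep the scheme of \cite{WZ} and change only its time steps. The argument has two ingredients. First, in the classical graph coordinates that linearize the subspace flow \cite{HM}, a step of the scheme is a Richardson step with a defect that is quadratic in the \emph{increment}, up to the orthogonality error. This remains true for arbitrarily large time steps. Second, we insert shorter Chebyshev cycles recursively after the long steps of a reversed Lebedev--Finogenov cycle. The resulting cycles tolerate such defects uniformly in their length.

With $\delta=\lambda_N^{-1}-\lambda_{N+1}^{-1}$ and $\kappa=1/(\lambda_1\delta)$, our contributions are the following.
\begin{itemize}
\item The scheme has a unique solution in the quasi-Stiefel set for every positive time step (Theorem \ref{thm:wp}). The energy condition on the initial data can be replaced by invertibility of their overlap with the target eigenfunctions. Steps below a threshold determined by $\lambda_1$ and the initial error give the rate $e^{-\delta t_n}$ (Theorem \ref{thm:small}).
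\item For the same initial data, a predetermined sequence of steps gives the factor $2^{-1/(5\sqrt\kappa)}$ per step after an explicitly bounded initial phase (Theorem \ref{thm:main}). For the initial data of \cite{WZ} and $\lambda_{N+1}-\lambda_N\le\lambda_1$, relative accuracy $\varepsilon$ takes $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ steps in total, with an absolute constant.
\item Under the step restriction of \cite{WZ}, the worst-case factor is at least $1-1/(4N\kappa)$ for every operator. Over all choices of steps, the optimal worst-case asymptotic factor for the subspace error is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Theorems \ref{thm:sharp} and \ref{thm:lower}).
\end{itemize}
The accelerated steps require a lower bound for the gap and an upper bound for the initial error. As in \cite[Theorem 4.7]{WZ}, we work in exact arithmetic and solve the implicit second stage exactly. We do not claim that the energy decreases at every step. The absolute constants in the length of the initial phase are very large and have not been optimized.

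Section \ref{sec:pre} fixes the setting, and Section \ref{sec:scheme} studies the scheme for arbitrary time steps. Section \ref{sec:cycles} constructs the nested cycles. Section \ref{sec:acc} proves the accelerated rate and the lower bounds, and Section \ref{sec:con} concludes. All lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mathcal Vuv)$ be bounded and coercive on $H_0^1(\Omega)$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with $L^2$-orthonormal eigenfunctions $v_j$. The inverse operator $\G$ is defined by $a(\G u,v)=(u,v)$.

For rows $U,V\in(H_0^1(\Omega))^N$ we write $\ip UV=((u_i,v_j))_{i,j}$ for the matrix of $L^2$ inner products of their components, $(U,V)=\tr\ip UV$, and $\|U\|^2=(U,U)$. A subscript $a$ denotes the same objects for $a(\cdot,\cdot)$, and $E(U)=\frac12\|U\|_a^2$ is the energy. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. We also put $\|U\|_2^2=\|\ip UU\|_2$. The orthogonal group is $\mathcal O^N$, and the quasi-Stiefel set is
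\[
\Mq=\{U\in(H_0^1(\Omega))^N:\ip UU\ge I_N\}.
\]
The letters $c$ and $C$ denote positive \emph{absolute} constants, whose values may change. The Chebyshev polynomial of degree $m$ is $T_m$.

\subsection{Problem setting}

We assume $\lambda_N<\lambda_{N+1}$ and seek $V_*=(v_1,\dots,v_N)$ up to an orthogonal transformation. Set $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and
\[
\delta=\frac1{\lambda_N}-\frac1{\lambda_{N+1}},\qquad
\kappa=\frac1{\lambda_1\delta},\qquad
\chi=\frac{\lambda_N}{\lambda_1},\qquad\text{so that }1\le\chi<\kappa .
\]
The gradient is $\nabla_GE_\G(U)=\G U-U\ip{\G U}U$. With $\cA_UV=\G U\ip UV-U\ip{\G U}V$, the scheme of \cite{WZ} reads
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
\hat U_{n+1}&=U_n+\tfrac12\tau_n\cA_{U_n}(U_n+\hat U_{n+1}),\\
U_{n+1}&=\hat U_{n+1}-\tau_n\G U_{n+1}\big(\ip{U_{n+1}}{U_{n+1}}-I_N\big).
\end{aligned}\right.
\end{equation}
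For orthonormal data the second stage is inactive, and \eqref{eq:scheme} is the scheme of \cite{CDWZ}. We write $t_n=\sum_{j<n}\tau_j$ and call $s_n=\tau_n/\lambda_1$ the \emph{scaled step}.

To $U\in\Mq$ we associate
\[
O=\ip UU-I_N,\qquad A=\ip U{\G U},\qquad X=\ip{V_*}U .
\]
If the overlap matrix $X$ is invertible, there is a unique $Z$ with
\[
U=(V_*+Z)X,\qquad Z\in\mathcal X:=\{Z\in(H_0^1(\Omega))^N:\ip{V_*}Z=0\}.
\]
Then $\|Z\|^2$ is the sum of the squared tangents of the principal angles between the spans of $U$ and $V_*$. The quantities belonging to $U_n$ are $O_n,A_n,X_n,Z_n$. For $R\ge1$, define
\[
\mathcal S_R=\{U\in\Mq:\ X\text{ is invertible and }\|Z\|^2+\|O\|^2\le R^2\}.
\]
Every $U\in\Mq$ with invertible overlap belongs to some $\mathcal S_R$, and the energy is unbounded on each $\mathcal S_R$. The initial data allowed in \cite{WZ} form the set
\[
\mathcal S=\{U\in\Mq:E(U)\le E(V_*)+\tfrac14(\lambda_{N+1}-\lambda_N)\}.
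\]

\begin{lemma}\label{lem:basic}
Every $U\in\Mq$ satisfies $E(U)\ge E(V_*)$. If $X$ is invertible, then
\[
\|X^{-1}\|_2^2\le1+\|Z\|^2,\qquad
A\ge\frac{I_N}{\lambda_N(1+\|Z\|^2)},\qquad
\|Z\|_a^2\le(1+\|Z\|^2)\|U\|_a^2 .
\]
Moreover, $\mathcal S\subset\mathcal S_R$ whenever $R^2\ge1+(\lambda_{N+1}-\lambda_N)^2/(4\lambda_1^2)$.
\end{lemma}

Given $U_0$, we equip $\mathcal X$ with the Hilbert norm
\[
\|Z\|_*^2=\|Z\|^2+\|Z\|_a^2/\|U_0\|_a^2 ,
\]
which satisfies $\|ZB\|_*\le\|Z\|_*\|B\|_2$ for matrices $B$. We define on $\mathcal X$
\[
\cH Z=\lambda_1(Z\Lambda^{-1}-\G Z).
\]
Consider the rows with $v_j$ in position $i$ and zeros elsewhere, where $i\le N<j$. They form an orthogonal basis of $\mathcal X$ and are eigenvectors of $\cH$ with eigenvalues $\lambda_1(\lambda_i^{-1}-\lambda_j^{-1})$. Thus $\cH$ and $\G$ are self-adjoint on $\mathcal X$, with
\begin{equation}\label{eq:spec}
\kappa^{-1}\le\cH\le1,\qquad 0\le\G\le\lambda_{N+1}^{-1}.
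\end{equation}

\section{The scheme with arbitrary time steps}\label{sec:scheme}

We first show that long steps are well defined. We then compare one step with a linear iteration and apply the comparison to small steps.

\subsection{Well-posedness}

In \cite[Theorem 4.2]{WZ} the second stage is solved for $\tau_n<\lambda_1$ by minimizing a convex functional. Replacing the orthogonality error in that functional by its positive part removes the restriction.

\begin{theorem}\label{thm:wp}
Let $U_n\in\Mq$ and $\tau_n>0$. Then \eqref{eq:scheme} has exactly one solution with $U_{n+1}\in\Mq$, and
\begin{equation}\label{eq:O}
\|O_{n+1}\|\le\frac{\|O_n\|}{1+2\tau_n\lambda_{\min}(A_{n+1})},\qquad
\|U_{n+1}-\hat U_{n+1}\|^2\le s_n\big(\|O_n\|^2-\|O_{n+1}\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
We omit the index $n$, write $+$ for $n+1$, and put $\hat U=\hat U_{n+1}$. The operator $\cA_U$ acts on each component as the same finite-rank, $L^2$-skew-symmetric operator. Hence $I-\frac\tau2\cA_U$ is invertible and does not decrease the $L^2$ norm, and the first stage applies an isometry to each component. Since $(I-\frac\tau2\cA_U)(\hat U-U)=\tau\cA_UU$,
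\begin{equation}\label{eq:first}
\ip{\hat U}{\hat U}=\ip UU,\qquad\|\hat U-U\|\le\tau\|\cA_UU\|.
\end{equation}

Let $[B]^+$ be the positive part of a symmetric matrix $B$. The function
\[
\tfrac14\|[B]^+\|^2=\max_{P\ge0}\big(\tfrac12\tr(PB)-\tfrac14\|P\|^2\big)
\]
is continuously differentiable, with gradient $\frac12[B]^+$. For $P\ge0$ the map $V\mapsto\tr(P\ip VV)$ is convex. Therefore
\[
V\longmapsto\frac1{2\tau}\|V-\hat U\|_a^2+\frac14\big\|[\ip VV-I_N]^+\big\|^2
\]
is strongly convex and continuously differentiable on $(H_0^1(\Omega))^N$. Its minimizer is the unique solution of
\[
V+\tau\G V[\ip VV-I_N]^+=\hat U .
\]
If $x$ were a unit eigenvector of $\ip VV$ with eigenvalue less than one, this equation would give $Vx=\hat Ux$, contradicting $\|\hat Ux\|\ge1$. So $V\in\Mq$. On $\Mq$ the equation coincides with the second stage, which proves existence and uniqueness.

Taking Gram matrices in $\hat U=U_++\tau\G U_+O_+$ gives, as in \cite{WZ},
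\[
O=O_++\tau(A_+O_++O_+A_+)+\tau^2O_+\ip{\G U_+}{\G U_+}O_+ .
\]
Since $O_+\ge0$, the inner product with $O_+$ yields
\[
\|O\|\,\|O_+\|\ge\|O_+\|^2+2\tau\tr(O_+A_+O_+).
\]
This implies the first estimate and also $4\tau\tr(O_+A_+O_+)\le\|O\|^2-\|O_+\|^2$. The second estimate follows from $\|\G U_+O_+\|^2\le\lambda_1^{-1}\tr(O_+A_+O_+)$.
\end{proof}

From now on, $U_{n+1}$ always denotes this solution.

\subsection{One step in graph coordinates}

Set $\Gamma_n=1+\|O_n\|$, $\sigma_n=(1+\|Z_n\|^2)^{1/2}$, and
\[
W_n=s_n\cH Z_n,\qquad
\omega_n'=\|U_{n+1}-\hat U_{n+1}\|,\qquad
\omega_n=\|\hat U_{n+1}-U_n\|+\omega_n' .
\]
Part (ii) of the next lemma requires a small increment, but not a small time step.

\begin{lemma}\label{lem:step}
Let $U_n\in\Mq$ have invertible overlap, and let $s_n>0$.
\begin{enumerate}
\item[(i)] We have $\omega_n\le\Gamma_n^{1/2}\|W_n\|+3\Gamma_ns_n\|O_n\|$. If $12\Gamma_n^{3/2}s_n\le1$, then also $\omega_n\le2\Gamma_n^{1/2}(\|W_n\|+3\omega_n')$.
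\item[(ii)] If $2\sigma_n\omega_n\le1$, then $X_{n+1}$ is invertible and $Z_{n+1}=(I-s_n\cH)Z_n+F_n$, where
\[
\|F_n\|_*\le6\sigma_n\Gamma_n^{3/2}\big(\omega_n+\min\{s_n\|O_n\|,\,2\sigma_n\omega_n'\}\big)\|W_n\|_* .
\]
\end{enumerate}
\end{lemma}

\subsection{Small time steps}

In place of the energy we use the following Lyapunov function and dissipation:
\[
\Psi_n=\|Z_n\|_*^2+\|O_n\|^2,\qquad
D_n=s_n(Z_n,\cH Z_n)_*+\|O_n\|^2-\|O_{n+1}\|^2 .
\]

\begin{lemma}\label{lem:small}
There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $U_0\in\mathcal S_R$. Then $\Psi_0\le3R^2$. If $s_j\le c_0R^{-5}$ for all $j\le n$, then $2\sigma_n\omega_n\le1$, $X_{n+1}$ is invertible, and
\[
\Psi_{n+1}\le\Psi_n-\tfrac12D_n,\qquad
(Z_{n+1},\cH Z_{n+1})_*\le(Z_n,\cH Z_n)_*,\qquad
\|O_{n+1}\|\le\frac{\|O_n\|}{1+s_n/(2\chi R^2)} .
\]
\end{lemma}

This already removes the energy condition and identifies the rate for small steps.

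\begin{theorem}\label{thm:small}
Let $U_0\in\mathcal S_R$, $0<\tau_n\le c_0\lambda_1R^{-5}$, and $t_n\to\infty$. Then there are $Q_*\in\mathcal O^N$ and a constant $C'$ independent of $n$ such that
\[
\|U_n-V_*Q_*\|_a\le C'e^{-\delta t_n}.
\]
\end{theorem}

\begin{proof}
Note that $s_n/\kappa=\delta\tau_n\le\frac12$, so $\sum_{j\ge n}\tau_je^{-\alpha t_j}\le2\alpha^{-1}e^{-\alpha t_n}$ for $0<\alpha\le\delta$. Since $1-(1+x)^{-2}\ge x$ on $[0,\frac12]$, Lemma \ref{lem:small} and \eqref{eq:spec} give $D_n\ge s_n\Psi_n/(2\kappa R^2)$. Hence $\Psi_n\le3R^2e^{-\delta t_n/(4R^2)}$. Lemma \ref{lem:step}(i) gives $\omega_n\le C'\tau_n\Psi_n^{1/2}$, so $\sum\omega_n<\infty$. By Lemma \ref{lem:step}(ii),
\[
\|Z_{n+1}\|_*\le(1-\delta\tau_n+C'\omega_n)\|Z_n\|_*,
\qquad\text{whence}\qquad\|Z_n\|_*\le C'e^{-\delta t_n}.
\]
For large $n$, Lemma \ref{lem:basic} gives $2\lambda_{\min}(A_{n+1})\ge\frac32\delta$. As $1+\frac32x\ge e^x$ on $[0,\frac12]$, \eqref{eq:O} yields $\|O_n\|\le C'e^{-\delta t_n}$. Consequently $\sum_{j\ge n}\omega_j\le C'e^{-\delta t_n}$, and $X_n$ converges at this rate to a matrix $Q_*$. It is orthogonal because $Z_n\to0$ and $O_n\to0$. The claim follows from
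\begin{equation}\label{eq:split}
U_n-V_*Q_*=V_*(X_n-Q_*)+Z_nX_n .
\end{equation}
\end{proof}

\section{Nested Chebyshev cycles}\label{sec:cycles}

Lemma \ref{lem:step} suggests the following model. Let $H$ be a self-adjoint operator on a Hilbert space, with $0\le H\le1$. An \emph{orbit} of a finite list of steps $(s_n)$ is any sequence $(z_n)$ with
\begin{equation}\label{eq:orbit}
\|z_{n+1}-(I-s_nH)z_n\|\le s_n^2\|Hz_n\|^2 .
\end{equation}
The \emph{polynomial} of the list is $\prod_n(1-s_nh)$. We construct lists of length $O(2^k)$, with steps of size up to $4^k$, whose orbits follow the linear iteration uniformly in $k$. Errors are measured in the norms
\[
\|e\|_{(k)}=\|e\|+4^k\|He\|.
\]

\subsection{Construction}

Let $\psi(x)=4x(1-x)$. Each $y\in(0,1)$ has two preimages $y^\pm=\frac12(1\pm\sqrt{1-y})$. Start from the list $(\frac12)$, and replace every entry $y$ by the pair $(y^+,y^-)$. For $k\ge0$, doing this $k+1$ times gives a list $(y_1,\dots,y_m)$ with $m=2^{k+1}$. The \emph{main steps of level $k$} and their relative sizes are
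\[
\alpha_i=\frac1{4^{-k}+y_i},\qquad\theta_i=4^{-k}\alpha_i\in(0,1).
\]
These are the Chebyshev steps for $[4^{-k},1+4^{-k}]$ in reversed Lebedev--Finogenov order. The first bound in \eqref{eq:partial} below is known \cite{LF,AGZ}. The second is a variant of the partial-product bounds of \cite{AGZ}.

\begin{lemma}\label{lem:cheb}
For $h\in[0,1]$ and $1\le j\le i\le m$,
\begin{gather}
\Big|\prod_{l\le i}(1-\alpha_lh)\Big|\le1,\qquad
\Big|\prod_{j<l\le i}(1-\alpha_lh)\Big|\le\max_{j\le l\le i}\frac{\alpha_l}{\alpha_j},\label{eq:partial}\\
\Big|\prod_{l\le m}(1-\alpha_lh)\Big|\le1-\tfrac{15}{16}\min\{1,4^kh\}.\label{eq:damp}
\end{gather}
Moreover, $\sum_i\theta_i^{5/8}\le11$ and $\prod_i(1+\frac95\theta_i)\ge4$.
\end{lemma}

Fix the absolute constants
\[
\gamma=10^{-8},\qquad K_0=11000/\gamma,\qquad\varepsilon_0=\gamma/(3K_0).
\]
Let $\ell_i$ be the largest integer with $4^{\ell_i}\le\max\{1,\gamma\alpha_i\theta_i^{1/4}\}$, so that $0\le\ell_i\le k$. We define the \emph{cycles} $\mathsf C_k$ and the \emph{smoothers} $\mathsf S_\ell$ recursively by concatenation:
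\begin{equation}\label{eq:cycle}
\mathsf C_k=(\alpha_1,\mathsf S_{\ell_1},\alpha_2,\mathsf S_{\ell_2},\dots,\alpha_m,\mathsf S_{\ell_m}),\qquad
\mathsf S_\ell=(\mathsf C_0,\dots,\mathsf C_{\ell-1}).
\end{equation}
Here $\mathsf S_0$ is empty. Their polynomials are denoted by $r_k$ and $q_\ell=r_0\cdots r_{\ell-1}$. The purpose of $\mathsf S_{\ell_i}$ is to damp the defect created by the step $\alpha_i$ before later steps amplify it.

\begin{lemma}\label{lem:chain}
The lists $\mathsf C_k$ and $\mathsf S_k$ have at most $\frac52\,2^k$ entries, and $r_k$ satisfies the bound \eqref{eq:damp}. Let $k_0,\dots,k_J$ be levels with $k_{j+1}-k_j\in\{0,1\}$, and let $P_j=r_{k_0}\cdots r_{k_{j-1}}$. Then
\begin{equation}\label{eq:sum}
\sum_{j\le J}4^{k_j}h\,|P_j(h)|\le7\max\{1,4^{k_0}h\},\qquad h\in[0,1].
\end{equation}
In particular, $4^\ell h|q_\ell(h)|\le7$. If $z^{j+1}=r_{k_j}(H)z^j+e^j$ for $j<J$, then $\xi^j=z^j-P_j(H)z^0$ satisfies
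\begin{equation}\label{eq:chain}
\|\xi^J\|\le\sum_{j<J}\|e^j\|,\qquad
\Big(\sum_{j\le J}\|4^{k_j}H\xi^j\|^2\Big)^{1/2}\le28\sum_{j<J}\|e^j\|_{(k_j)} .
\end{equation}
\end{lemma}

\subsection{Stability}

The next theorem contains no assumption on $\|z\|$, and its constants do not depend on the level.

\begin{theorem}\label{thm:stab}
Let an orbit of $\mathsf C_k$ start at $z$, with $g:=4^k\|Hz\|\le\varepsilon_0$. Then it stays within distance $37g$ of $z$ and ends at $r_k(H)z+e$, where $\|e\|_{(k)}\le K_0g^2$.
\end{theorem}

\begin{proof}
By Markov's inequality, a polynomial $p$ of degree at most $2^{k+2}$ with $p(0)=1$ and $|p|\le1$ on $[0,1]$ satisfies
\begin{equation}\label{eq:markov}
|1-p(h)|\le32\min\{1,4^kh\},\qquad h\in[0,1].
\end{equation}
We use induction and assume the theorem for all levels below $k$.

\emph{Step 1: smoothers.} Let $1\le\ell\le k$, and let an orbit of $\mathsf S_\ell$ start at $z^0$, with $b:=\|\min\{1,4^\ell H\}z^0\|\le\varepsilon_0/8$. We claim that it stays within distance $330b$ of $z^0$ and ends at
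\begin{equation}\label{eq:smoother}
q_\ell(H)z^0+\xi,\qquad\|\xi\|_{(\ell)}\le1856K_0b^2 .
\end{equation}
Let $z^j$ be the state after $j$ cycles, and put $\Sigma_j=(\sum_{i\le j}\|4^iHz^i\|^2)^{1/2}$, with $\Sigma_{-1}=0$. By \eqref{eq:sum} and $|q_j|\le1$, we have $\sum_{j\le\ell}4^jh|q_j(h)|\le7\min\{1,4^\ell h\}$. The spectral theorem then gives $\sum_{j\le\ell}\|4^jHq_j(H)z^0\|^2\le49b^2$.

If $j\le\ell$ and $\Sigma_{j-1}\le8b$, the induction hypothesis applies to the first $j$ cycles, and their errors sum to at most $64K_0b^2$. By \eqref{eq:chain},
\[
\Sigma_j\le7b+28\cdot64K_0b^2\le8b .
\]
Thus $\Sigma_\ell\le8b$, and \eqref{eq:chain} gives \eqref{eq:smoother}, as $29\cdot64=1856$. By \eqref{eq:markov}, $\|z^j-z^0\|\le32b+64K_0b^2\le33b$. Within a cycle the orbit moves by at most $37\cdot8b$. This proves the claim.

\emph{Step 2: propagation of defects.} Now consider the orbit of $\mathsf C_k$. Put $z_0=z$, and let $z_i'$ and $z_i$ be the states after $\alpha_i$ and after $\mathsf S_{\ell_i}$, respectively. Write
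\[
z_i'=(I-\alpha_iH)z_{i-1}+f_i,\qquad
z_i=q_{\ell_i}(H)z_i'+e_i,\qquad
d_i=q_{\ell_i}(H)f_i+e_i .
\]
With $\pi_{j,i}(h)=\prod_{j<l\le i}q_{\ell_l}(h)(1-\alpha_lh)$, we have
\[
z_i=\pi_{0,i}(H)z+\xi_i,\qquad\xi_i=\sum_{j=1}^i\pi_{j,i}(H)d_j .
\]
We show that if
\begin{equation}\label{eq:defect}
\|d_j\|_{(\ell_j)}\le33\theta_j^2g^2
\end{equation}
holds for all $j\le i$, then $\|\xi_i\|_{(k)}\le K_0g^2$.

Fix $j\le i$, and let $l$ maximize $\alpha_l$ over $j\le l\le i$. By \eqref{eq:partial}, $|\pi_{j,i}|\le\alpha_l/\alpha_j\le1/\theta_j$, so $\|\pi_{j,i}(H)d_j\|\le33\theta_jg^2$. Furthermore,
\[
\|H\pi_{j,i}(H)d_j\|\le7\cdot4^{-\ell_l}\,\frac{\alpha_l}{\alpha_j}\,\|d_j\|_{(\ell_j)} .
\]
For $l=j$ this follows from the definition of the norm. For $l>j$ it follows from \eqref{eq:partial} and Lemma \ref{lem:chain}, because $\pi_{j,i}$ contains the factor $q_{\ell_l}$. By the choice of $\ell_l$, we have $4^{\ell_l}\ge\frac14\gamma\alpha_l\theta_l^{1/4}\ge\frac14\gamma\alpha_l\theta_j^{1/4}$. Hence
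\[
4^k\|H\pi_{j,i}(H)d_j\|\le924\gamma^{-1}\theta_j^{3/4}g^2 .
\]
Summing with Lemma \ref{lem:cheb} gives $\|\xi_i\|_{(k)}\le11(33+924/\gamma)g^2\le K_0g^2$.

\emph{Step 3: size of the defects.} We prove \eqref{eq:defect} by induction, assuming it for $j<i$. Since $|\pi_{0,i-1}|\le1$, Step 2 gives $4^k\|Hz_{i-1}\|\le g+K_0g^2\le2g$. By \eqref{eq:orbit} and Lemma \ref{lem:chain},
\[
\|f_i\|\le4\theta_i^2g^2,\qquad\|q_{\ell_i}(H)f_i\|_{(\ell_i)}\le32\theta_i^2g^2 .
\]
If $\ell_i=0$, then $e_i=0$ and we are done. Otherwise $4^{\ell_i}\le\gamma\alpha_i$. In
\[
z_i'=(I-\alpha_iH)\pi_{0,i-1}(H)z+(I-\alpha_iH)\xi_{i-1}+f_i ,
\]
the polynomial applied to $z$ is bounded by one, by \eqref{eq:partial}. Therefore
\begin{align*}
\|\min\{1,4^{\ell_i}H\}z_i'\|
&\le4^{\ell_i}\|Hz\|+(4^{\ell_i}+\alpha_i)\|H\xi_{i-1}\|+\|f_i\|\\
&\le\theta_ig\big(\gamma+(2K_0+4)g\big)\le2\gamma\theta_ig .
\end{align*}
Step 1 applies and yields $\|e_i\|_{(\ell_i)}\le7424K_0\gamma^2\theta_i^2g^2\le\theta_i^2g^2$. This proves \eqref{eq:defect} for $j=i$. Step 2 now gives the bound for $e=\xi_m$.

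\emph{Step 4: intermediate states.} By \eqref{eq:markov}, $\|z_i-z\|\le32g+K_0g^2\le33g$. A main step moves the orbit by at most $2g+4g^2\le3g$. During the following smoother it moves by at most $660\gamma g\le g$.
\end{proof}

\section{Accelerated convergence}\label{sec:acc}

We transfer Theorem \ref{thm:stab} to the scheme, define the time steps, and prove the main result. We then turn to optimality. In this section the norms $\|\cdot\|_{(k)}$ are formed with $\|\cdot\|_*$ and $\cH$.

\subsection{The time steps}

A single cycle acts on the iterates as follows.

\begin{lemma}\label{lem:cycle}
There is an absolute constant $c_1>0$ with the following property. Let $R\ge1$, and let $U\in\Mq$ have invertible overlap, with
\[
\|Z\|_*\le3R,\qquad g:=4^k(\|\cH Z\|_*+\|O\|)\le c_1/R .
\]
Run \eqref{eq:scheme} from $U$ with the scaled steps $\mathsf C_k$. Then all iterates have invertible overlap and satisfy $\|Z_n-Z\|_*\le Cg$ and $\omega_n\le Cg$. The last graph coordinate is $r_k(\cH)Z+e$, where $\|e\|_{(k)}\le CRg^2$.
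\end{lemma}

Let $k_*\ge1$ be the least integer with $4^{k_*}\ge\kappa$. For absolute constants $C_1,C_2\ge1$ to be fixed below, put
\[
n_1=\lceil C_2R^9\chi\log2\kappa\rceil,\qquad
M_0=M=\lceil C_1R^4\rceil,\qquad
M_k=\min\{M,\lceil2\kappa4^{-k}\rceil\}\quad(k\ge1).
\]
The scaled steps $s_n=\tau_n/\lambda_1$ are chosen in three phases.
\begin{enumerate}
\item[(I)] Take $n_1$ steps of size $c_0R^{-5}$.
\item[(II)] For $k=0,\dots,k_*-1$ in turn, run $M_k$ copies of $\mathsf C_k$.
\item[(III)] Repeat $\mathsf C_{k_*}$ indefinitely.
\end{enumerate}
This sequence depends only on $\lambda_1$, $\kappa$, $\chi$, and $R$.

\subsection{Exponential convergence}

Phase (I) reduces the orthogonality error, and phase (II) brings the iterates into the region where the longest steps are stable. Phase (III) determines the rate.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,C$ such that the following holds. Let $R\ge1$ and $U_0\in\mathcal S_R$, and let $U_n$ be generated by \eqref{eq:scheme} with the steps \textup{(I)--(III)}. Set $\rho=2^{-1/(5\sqrt\kappa)}$. Then there are $Q_*\in\mathcal O^N$ and an index
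\[
n_0\le C\big(R^9\chi\log2\kappa+\sqrt\kappa\,(R^2+\log\kappa)\big)
\]
such that, for all $n\ge n_0$,
\begin{align*}
\|U_n-V_*Q_*\|_a&\le\|U_0\|_a\,\rho^{\,n-n_0},&
\|\nabla_GE_\G(U_n)\|_a&\le\lambda_1^{-1}\|U_0\|_a\,\rho^{\,n-n_0},\\
\|\ip{U_n}{U_n}-I_N\|&\le\rho^{\,2(n-n_0)},&
0\le E(U_n)-E(V_*)&\le E(U_0)\,\rho^{\,2(n-n_0)} .
\end{align*}
\end{theorem}

\begin{proof}
Number the cycles of phases (II) and (III) by $j=0,1,\dots$. Let $k_j$ be the level of cycle $j$, and let $J$ be the first cycle of phase (III). Let $Z^j$ and $O^j$ belong to the iterate at the start of cycle $j$, and set
\[
g_j=4^{k_j}(\|\cH Z^j\|_*+\|O^j\|),\qquad P_j=r_{k_0}\cdots r_{k_{j-1}} .
\]

\emph{Phase} (I). By Lemma \ref{lem:small}, $\sum_{n<n_1}D_n\le6R^2$, and $(Z_n,\cH Z_n)_*$ is nonincreasing. The same lemma and $\log(1+x)\ge x/2$ on $[0,1]$ bound the orthogonality error. We obtain
\begin{equation}\label{eq:afterI}
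\|Z^0\|_*^2\le3R^2,\qquad
(Z^0,\cH Z^0)_*\le\frac9{c_0C_2R^2},\qquad
\|O^0\|\le R\,(2\kappa)^{-c_0C_2R^2/4}.
\end{equation}

\emph{Phase} (II). We first estimate the linear iteration. Fix $h\in[\kappa^{-1},1]$. Within a level $k$, the quantity $4^{k_j}h|P_j(h)|$ is largest at the first cycle; call that value $u_k$. Then $u_0=h$. For $k<k_*$, put $y=\min\{1,4^kh\}\ge4^k/\kappa$. Lemma \ref{lem:chain} gives
\[
u_k\le7y,\qquad u_{k+1}\le4u_k\,e^{-15M_ky/16}.
\]
If $M_k=M$, then $u_{k+1}\le28ye^{-15My/16}\le11/M$. Otherwise $M_ky\ge2$, and $u_{k+1}\le u_k$. Since $M_0=M$, it follows that $u_k\le11/M$ for $1\le k\le k_*$. Together with \eqref{eq:sum}, this yields
\[
\sum_{j\le J}\big(4^{k_j}hP_j(h)\big)^2\le7(h+11/M).
\]
Also $\sum_{j\le J}16^{k_j}\le25M\kappa^2$. Accordingly, define
\[
b=\Big(7(Z^0,\cH Z^0)_*+\frac{77}M\|Z^0\|_*^2\Big)^{1/2}+5\kappa\sqrt M\,\|O^0\| .
\]
By \eqref{eq:afterI}, choosing first $C_1$ and then $C_2$ large makes $Rb$ smaller than any prescribed absolute constant, uniformly in $R\ge1$ and $\kappa>1$. We use this freely below.

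Let $\Sigma_j=(\sum_{i\le j}g_i^2)^{1/2}$. We claim that $\Sigma_j\le2b$ and $\|Z^j\|_*\le3R$ for $j\le J$. Suppose this holds for all indices below $j$. Then Lemma \ref{lem:cycle} applies to the first $j$ cycles, and their errors satisfy $\sum_{i<j}\|e^i\|_{(k_i)}\le CRb^2$. Using \eqref{eq:chain} and $\|O^i\|\le\|O^0\|$, we get
\[
\Sigma_j\le b+CRb^2\le2b,\qquad\|Z^j\|_*\le2R+CRb^2\le3R .
\]
This proves the claim. In particular, $g_J\le2b$. Phase (II) ends at an index
\[
n_2\le n_1+\tfrac52M+\tfrac52\sum_{k\ge1}2^k\min\{M,3\kappa4^{-k}\}
\le n_1+C\big(M+\sqrt{M\kappa}\big).
\]

\emph{Phase} (III). Let $j\ge J$ and $g_j\le2b$. By \eqref{eq:spec}, $\|Z^j\|_*\le g_j$. Thus Lemma \ref{lem:cycle} applies and gives $\|Z_n\|_*\le Cg_j\le\frac13$ throughout cycle $j$. By Lemma \ref{lem:basic},
\[
2\tau_n\lambda_{\min}(A_{n+1})\ge\tfrac95s_n/\chi\ge\tfrac95\,4^{-k_*}s_n .
\]
Hence \eqref{eq:O} and the last bound of Lemma \ref{lem:cheb} give $\|O^{j+1}\|\le\frac14\|O^j\|$. Since $|r_{k_*}|\le\frac1{16}$ on the spectrum of $\cH$,
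\[
g_{j+1}\le\tfrac14g_j+CRg_j^2\le\tfrac12g_j .
\]
By induction these estimates hold for all $j\ge J$. Each cycle has at most $\frac52\,2^{k_*}\le5\sqrt\kappa$ steps. Writing $\eta_n=\rho^{\,n-n_2}$, we obtain for $n\ge n_2$
\begin{equation}\label{eq:final}
\|Z_n\|_*\le C\eta_n,\qquad
\|O_n\|\le\min\{1,C\eta_n^2\},\qquad
\sum_{l\ge n}\omega_l\le C\sqrt\kappa\,\eta_n .
\end{equation}

\emph{The error bounds.} By \eqref{eq:final}, $U_n$ converges in $L^2$ to $V_*Q_*$ for some $Q_*\in\mathcal O^N$. Put $\Delta=U_n-V_*Q_*$. Since $\lambda_N\le2E(V_*)\le\|U_0\|_a^2$, the identity \eqref{eq:split} gives
\[
\|\Delta\|\le C\sqrt\kappa\,\eta_n,\qquad
\|\Delta\|_a\le C\sqrt\kappa\,\|U_0\|_a\,\eta_n .
\]
With $A_*=Q_*^\top\Lambda^{-1}Q_*$, we have $\nabla_GE_\G(U_n)=\G\Delta-\Delta A_n-V_*Q_*(A_n-A_*)$. As $\|U_n\|_2^2\le2$, this implies
\[
\lambda_1\|\nabla_GE_\G(U_n)\|_a\le3\|\Delta\|_a+3\sqrt{\lambda_N}\,\|\Delta\| .
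\]
Finally, $2E(U_n)=\tr(\Lambda X_nX_n^\top)+\|Z_nX_n\|_a^2$ and $\|X_n\|_2^2\le1+\|O_n\|$, so
\[
0\le E(U_n)-E(V_*)\le E(U_0)\big(\|O_n\|+2\|Z_n\|_*^2\big).
\]
Taking $n_0=n_2+\lceil5\sqrt\kappa\log_2(C\sqrt\kappa)\rceil$ absorbs all prefactors.
\end{proof}

For the initial data of \cite{WZ} and a small gap, the bound simplifies.

\begin{corollary}
Suppose that $\lambda_{N+1}-\lambda_N\le\lambda_1$ and $U_0\in\mathcal S$, and use the steps \textup{(I)--(III)} with $R=2$. For $0<\varepsilon<1$, we have $\|U_n-V_*Q_*\|_a\le\varepsilon\|U_0\|_a$ whenever $n\ge C\sqrt\kappa\log(2\kappa/\varepsilon)$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:basic} gives $\mathcal S\subset\mathcal S_2$, and $\kappa=\chi\lambda_{N+1}/(\lambda_{N+1}-\lambda_N)\ge\chi^2$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses the spectral parameters only through inequalities. One may replace $\lambda_1$ by any $\underline\lambda\in(0,\lambda_1]$ and take any $\kappa\ge1/(\underline\lambda\delta)$ and $\chi\in[\lambda_N/\underline\lambda,\kappa]$. The proof also applies unchanged in a conforming finite element space, with the discrete eigenpairs. Hence one sequence of steps serves all meshes on which these bounds and $U_0\in\mathcal S_R$ hold.
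\end{remark}

\subsection{Optimality}

Set
\[
\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
We show that $\rho_*$ is the best possible worst-case factor for the subspace error. We begin with its attainment.

\begin{theorem}\label{thm:sharp}
There is a sequence of time steps, depending only on $\lambda_1,\kappa,\chi,R$, such that for every $U_0\in\mathcal S_R$ the iterates converge exponentially in $\|\cdot\|_a$ to some $V_*Q_*$, and
\[
\|Z_n\|_*\le\rho_*^{\,n}\,e^{C'\sqrt n},\qquad n\ge1,
\]
where $C'$ depends only on $\kappa$ and $R$.
\end{theorem}

\begin{proof}
Put $\eta_n=\|Z_n\|_*+\|O_n\|$ and $q=\kappa/(\kappa+1)>\rho_*$. If $s_n\in[1,\kappa]$ and $\eta_n\le c/\kappa$, then Lemmas \ref{lem:basic} and \ref{lem:step} and \eqref{eq:O} give
\[
\omega_n\le6\kappa\eta_n,\quad
\|F_n\|_*\le C\kappa^2\eta_n\|Z_n\|_*,\quad
\|Z_{n+1}\|_*\le2\kappa\|Z_n\|_*,\quad
\|O_{n+1}\|\le q\|O_n\| .
\]
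Let $\mathsf T_m$ list, in any order, the reciprocals of the $m$ Chebyshev nodes of $[\kappa^{-1},1]$. Its polynomial is bounded by $2\rho_*^m$ on that interval. Suppose that $\mathsf T_m$ starts from $Z$ with $\eta\le B^{-m}$, where $B=B(\kappa)$ is large. The preceding estimates then hold at each of its steps. The defects contribute at most
\[
Cm\kappa^{m+2}(2\kappa)^{2m}B^{-m}\|Z\|_*\le\rho_*^m\|Z\|_*
\]
to the final state. Thus $\|Z\|_*$ is multiplied by at most $(2\kappa)^m$ during $\mathsf T_m$, and by at most $3\rho_*^m$ at its end.

Choose $m_0$ with $3\rho_*^m\le q^m$ for $m\ge m_0$, and an integer $p$ with $q^p\le1/B$. Run (I)--(III) until \eqref{eq:final} guarantees $\eta_n\le B^{-m_0}$. Then run $p$ copies of $\mathsf T_m$ for each $m=m_0,m_0+1,\dots$. By induction, every $\mathsf T_m$ starts with $\eta\le B^{-m}$. At step $n$, both the current $m$ and the number of completed lists are $O(\sqrt n)$, which gives the bound for $Z_n$. Since $O_n$ and $\omega_n$ also decay geometrically, \eqref{eq:split} gives the convergence of $U_n$.
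\end{proof}

For the lower bounds, let $\vartheta_n$ be the largest principal angle between the spans of $U_n$ and $V_*$. For orthonormal iterates, $\|U_n-V_*Q\|\ge\sin\vartheta_n$ for every $Q\in\mathcal O^N$. Part (ii) below adapts the classical sharpness argument for the conjugate gradient bound \cite{Gr}.

\begin{theorem}\label{thm:lower}
\textup{(i)} For every operator as in Section \ref{sec:pre}, there is an orthonormal $U_0\in\mathcal S$ with $\vartheta_0>0$ such that all steps $0<\tau_j\le\lambda_1$ give
\[
\vartheta_n\ge\vartheta_0\prod_{j<n}(1-\delta\tau_j).
\]
In particular, $\vartheta_n\ge\vartheta_0(1-1/(4N\kappa))^n$ if $\tau_j\le\lambda_1/(4N)$ for all $j$.

\textup{(ii)} Let $N,n\ge1$ and $\kappa>1$. There is a potential $\mathcal V\in L^2(0,1)$, with $\lambda_1=1$ and this value of $\kappa$, that has the following property. For each $t\in(0,1]$ there is an orthonormal $U_0\in\mathcal S_1$ with $\tan\vartheta_0=t$ such that every choice of positive steps gives
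\[
\tan\vartheta_n\ge\rho_*^{\,n}\tan\vartheta_0 .
\]
For small $t$, this $U_0$ belongs to $\mathcal S$.
\end{theorem}

\begin{proof}
Let $U=(v_1,\dots,v_{N-1},u)$ be orthonormal. The terms containing the $v_i$ cancel in $\cA_U$, which therefore acts as $w\mapsto\G u\,(u,w)-u\,(\G u,w)$. Hence a step leaves $v_1,\dots,v_{N-1}$ fixed and replaces $u$ by a unit vector in $\operatorname{span}\{u,\G u\}$. We use initial data of this form.

(i) Take $u_0=\cos\vartheta_0\,v_N+\sin\vartheta_0\,v_{N+1}$ with small $\vartheta_0>0$. The first stage is a rotation in the plane of $v_N$ and $v_{N+1}$, and
\[
\vartheta_{n+1}=\vartheta_n-2\arctan\big(\tfrac12\tau_n\delta\sin\vartheta_n\cos\vartheta_n\big)
\in[(1-\delta\tau_n)\vartheta_n,\ \vartheta_n].
\]

(ii) Choose $1=\mu_1>\dots>\mu_N>1/\kappa$, put $\mu_{N+1}=\mu_N-1/\kappa$, and take $\eta\in(0,\mu_{N+1})$. Let $\mu_{N+1}>\dots>\mu_{N+n+1}=\eta$ be the extremal points of $T_n$ transplanted to $[\eta,\mu_{N+1}]$.

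Every strictly increasing real sequence of the form $j^2\pi^2+\text{const}+\epsilon_j$ with $(\epsilon_j)\in\ell^2$ is the Dirichlet spectrum of a potential in $L^2(0,1)$ \cite[Chapter 6]{PT}. We may therefore prescribe $\lambda_j=1/\mu_j$ for $j\le N+n+1$. The resulting form is bounded, and it is coercive because $\lambda_1>0$.

Lagrange interpolation gives $p(\mu_N)=\sum_{j=N+1}^{N+n+1}L_jp(\mu_j)$ for $\deg p\le n$, with weights $L_j$ of alternating sign. Hence
\[
T:=\sum_j|L_j|=T_n\Big(\frac{2\mu_N-\mu_{N+1}-\eta}{\mu_{N+1}-\eta}\Big).
\]
As $\mu_N\to1$ and $\eta\to0$, this tends to $\frac12(\rho_*^{-n}+\rho_*^n)<\rho_*^{-n}$. Fix the parameters so that $T\le\rho_*^{-n}$. Set
\[
\phi=\sum_j(|L_j|/T)^{1/2}v_j,\qquad u_0=\frac{v_N+t\phi}{\sqrt{1+t^2}} .
\]
For any steps, $u_n=p(\G)u_0$ with $\deg p\le n$. By the Cauchy--Schwarz inequality,
\[
p(\mu_N)^2\le T\sum_j|L_j|p(\mu_j)^2=T^2\|p(\G)\phi\|^2 .
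\]
Thus $\tan\vartheta_n=t\|p(\G)\phi\|/|p(\mu_N)|\ge t/T$, the value $\infty$ being allowed. Finally, $E(U_0)\to E(V_*)$ as $t\to0$.
\end{proof}

\section{Conclusion}\label{sec:con}

A square-root dependence on the spectral gap can be obtained from the two-stage quasi-orthogonal scheme without momentum and without orthogonalization. Given bounds for the spectrum and the initial error, nested Chebyshev time steps achieve it from all quasi-Stiefel data with invertible overlap. A modification of the steps attains the optimal worst-case factor for the subspace error.

The results are theoretical, and we report no numerical experiments. They do not cover inexact source solves or, for nonorthogonal data, the single Picard update used in the computations of \cite{WZ}. These extensions remain open, as do a shorter initial phase and a step rule that needs no bound for the gap.

\appendix
\section{Proofs of auxiliary lemmas}\label{app}

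\begin{proof}[Proof of Lemma \ref{lem:basic}]
The bound for $X^{-1}$ follows from $I_N\le\ip UU=X^\top(I_N+\ip ZZ)X$. It implies the other two bounds, because $A\ge X^\top\Lambda^{-1}X$ and $\|ZX\|_a\le\|U\|_a$.

Let $\bar U=U(I_N+O)^{-1/2}$ and $p_j=\sum_i(v_j,\bar u_i)^2\in[0,1]$. The number $S=\sum_{j>N}p_j=\sum_{j\le N}(1-p_j)$ is the sum of the squared sines of the principal angles. We have
\begin{align*}
2\big(E(U)-E(V_*)\big)
&=\tr(\ip{\bar U}{\bar U}_aO)+\sum_{j>N}\lambda_jp_j-\sum_{j\le N}\lambda_j(1-p_j)\\
&\ge\lambda_1\|O\|+(\lambda_{N+1}-\lambda_N)S .
\end{align*}
In particular, $E(U)\ge E(V_*)$. For $U\in\mathcal S$ we get $\|O\|\le(\lambda_{N+1}-\lambda_N)/(2\lambda_1)$ and $S\le\frac12$. Then all squared cosines are at least $\frac12$, so $X$ is invertible and $\|Z\|^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We use the abbreviations from the proof of Theorem \ref{thm:wp} and put $\tilde U=\frac12(U+\hat U)$. Each of $U,\hat U,\tilde U,U_+$ has $\|\cdot\|_2$-norm at most $\Gamma^{1/2}$, and their mutual $L^2$ distances are at most $\omega$.

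(i) Let $\mathcal P$ be the $L^2$-orthogonal projection onto the span of $U$. Since $\mathcal P\G U=U(I_N+O)^{-1}A$,
\[
\cA_UU=(I-\mathcal P)\G U+\G UO-U(I_N+O)^{-1}OA .
\]
From $\tau\G U=\tau(V_*+Z)\Lambda^{-1}X-WX$ we get $\tau\|(I-\mathcal P)\G U\|\le\Gamma^{1/2}\|W\|$. Moreover, $\|U(I_N+O)^{-1}\|_2\le1$ and $\|OA\|=\|\ip U{\G UO}\|\le\Gamma^{1/2}\|\G UO\|$. By \eqref{eq:first},
\[
\omega\le\Gamma^{1/2}\big(\|W\|+2\tau\|\G UO\|\big)+\omega' .
\]
Both $\tau\|\G UO\|$ and $\omega'=\tau\|\G U_+O_+\|$ are at most $\Gamma^{1/2}s\|O\|$, which proves the first bound. Next, $\|UO-U_+O_+\|\le3\Gamma\omega$, so $\tau\|\G UO\|\le\omega'+3\Gamma s\omega$. Inserting this and absorbing the term $6\Gamma^{3/2}s\omega\le\omega/2$ proves the second bound.

(ii) We have $\|X^{-1}\|_2\le\sigma$ and $\|X_+-X\|\le\omega$. Hence $X_+$ is invertible, with $\|X_+^{-1}\|_2\le2\sigma$. Define
\[
\Pi V=V-(V_*+Z)\ip{V_*}V\in\mathcal X .
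\]
This map commutes with right multiplication by matrices, and
\[
\Pi U=0,\qquad Y:=\Pi U_+=(Z_+-Z)X_+,\qquad
\tau\Pi\G V=\tau\G\Pi V-W\ip{V_*}V .
\]
The two stages combine to
\[
U_++\tau\G U_+O_+=U+\tau\G U\ip U{\tilde U}-\tau U\ip{\G U}{\tilde U}.
\]
Applying $\Pi$ gives
\begin{equation}\label{eq:Y}
Y+\tau\G YO_+=W\big(X_+O_+-X\ip U{\tilde U}\big).
\end{equation}
Since $\G\ge0$ and $O_+\ge0$, we have $(Y,\G YO_+)_*\ge0$. Therefore $\|Y\|_*\le2\Gamma^{3/2}\|W\|_*$. For $F=Z_+-Z+W$, equation \eqref{eq:Y} becomes
\[
FX_+=W\big(\ip{V_*}{U_+}\ip{U_+}{U_+}-\ip{V_*}U\ip U{\tilde U}\big)-\tau\G YO_+ .
\]
Changing one argument at a time shows that the matrix in parentheses has norm at most $3\Gamma\omega$. By \eqref{eq:spec}, the last term has norm at most $\tau\lambda_N^{-1}\|O_+\|\,\|Y\|_*$. Finally,
\[
\tau\lambda_N^{-1}\|O_+\|\le\min\{s\|O\|,\,2\sigma\omega'\}.
\]
The first alternative follows from \eqref{eq:O}, and the second from $\ip{V_*}{\hat U-U_+}=\tau\Lambda^{-1}X_+O_+$. Multiplication by $X_+^{-1}$ completes the proof.
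\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Lemma \ref{lem:basic} gives $\Psi_0\le2R^2+1\le3R^2$. Assume inductively that $\Psi_n\le3R^2$. Since $\|O_n\|\le R$, we have $\sigma_n,\Gamma_n\le2R$, and Lemma \ref{lem:step}(i) gives $\omega_n\le9R^2s_n$. For small $c_0$, all hypotheses of Lemma \ref{lem:step} therefore hold. The first entry of the minimum in part (ii) yields
\[
\|F_n\|_*\le CR^{9/2}s_n\|W_n\|_*\le\tfrac13\|W_n\|_*\le R .
\]
The second entry, the second bound in part (i), and \eqref{eq:O} yield
\[
\|F_n\|_*\le CR^{7/2}\big(\|W_n\|_*^2+(\omega_n')^2\big)\le CR^{7/2}s_nD_n .
\]
As $(1-s_nh)^2\le1-s_nh$ on $[0,1]$, we obtain for small $c_0$
\[
\Psi_{n+1}\le\Psi_n-D_n+5R\|F_n\|_*\le\Psi_n-\tfrac12D_n .
\]
Similarly,
\[
(Z_{n+1},\cH Z_{n+1})_*-(Z_n,\cH Z_n)_*
\le-s_n\|\cH Z_n\|_*^2+2\|\cH Z_n\|_*\|F_n\|_*+\|F_n\|_*^2\le0 .
\]
The bound for $O_{n+1}$ follows from \eqref{eq:O}, Lemma \ref{lem:basic}, and $1+\|Z_{n+1}\|^2\le4R^2$.
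\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cheb}]
For $x\in[0,1]$ and $y\in(0,1)$, we have $y=4y^+y^-$ and
\[
\Big(1-\frac x{y^+}\Big)\Big(1-\frac x{y^-}\Big)=1-\frac{\psi(x)}y,\qquad
\Big|1-\frac x{y^+}\Big|\le1,\qquad
\Big|1-\frac x{y^-}\Big|\le\frac{y^+}{y^-}.
\]
We prove by induction on the number of replacements that
\begin{equation}\label{eq:unshifted}
\Big|\prod_{l\le i}\Big(1-\frac x{y_l}\Big)\Big|\le1,\qquad
\Big|\prod_{j<l\le i}\Big(1-\frac x{y_l}\Big)\Big|\le\frac{y_j}{\min_{j\le l\le i}y_l}.
\end{equation}
Both bounds hold for the list $(\frac12)$, and both are trivial for empty products. A final factor of type $+$ may be dropped, so we may assume that $y_i$ is of type $-$. The first product is then an initial product of the previous list, evaluated at $\psi(x)$.

For the second product, let $y$ be the parent of $y_j$, and let $w\le y$ be the smallest parent of $y_j,\dots,y_i$. Then $w^-$ occurs among $y_j,\dots,y_i$, and $w^+\ge y^+$. By induction, the complete pairs after the pair containing $y_j$ contribute at most $y/w\le y^-/w^-$. If $y_j=y^+$, there is one more factor, bounded by $y^+/y^-$. In both cases the product is at most $y_j/w^-$. This proves \eqref{eq:unshifted}.

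Put $h_k=4^{-k}$. For $h\le h_k$, every factor $1-\alpha_lh$ lies in $[0,1]$. For $h\ge h_k$,
\[
1-\alpha_lh=\alpha_ly_l\Big(1-\frac{h-h_k}{y_l}\Big),\qquad0<\alpha_ly_l<1 .
\]
This gives the first bound in \eqref{eq:partial}. It gives the second if the minimum in \eqref{eq:unshifted} is attained at $j$. If it is attained at $l>j$, we keep the factor $\alpha_ly_l$ and obtain the bound $\alpha_ly_j\le\alpha_l/\alpha_j$.

Since $1-2\psi(x)=T_2(1-2x)$, the $y_l$ are the zeros of $T_m(1-2x)$. The full product thus equals $T_m(1+2h_k-2h)/T_m(1+2h_k)$. By concavity of $\operatorname{arsinh}$,
\[
T_m(1+2h_k)=\cosh(2m\operatorname{arsinh}2^{-k})\ge\cosh(4\operatorname{arsinh}1)=17 .
\]
This proves \eqref{eq:damp} on $[h_k,1]$. On $[0,h_k]$ the product is positive and convex, so it lies below its chord.

In increasing order, the zeros are $x_j=\sin^2\frac{(2j-1)\pi}{4m}$, and
\[
\frac{(2j-1)^2}{16}\le4^kx_j\le\frac{(2j-1)^2\pi^2}{64}.
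\]
Hence $\sum_i\theta_i^{5/8}\le2+\frac12\,4^{5/4}\int_3^\infty x^{-5/4}\,dx<11$. The two largest $\theta_i$ exceed $0.86$ and $0.41$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We use induction on $k$. The length bound for the cycles below level $k$ implies that for $\mathsf S_\ell$, $\ell\le k$. If $\ell_i\ge1$, then $2^{\ell_i}\le\sqrt\gamma\,2^k\theta_i^{5/8}$. So $\mathsf C_k$ has at most $(2+\frac{55}2\sqrt\gamma)2^k\le\frac52\,2^k$ entries. Likewise $|q_{\ell_i}|\le1$ by induction, so $r_k$ satisfies \eqref{eq:damp}.

Put $x_j=4^{k_j}h$. While $x_j\le1$, we have $x_j|P_j|\le\frac{16}{15}(|P_j|-|P_jr_{k_j}|)$, so these terms sum to at most $\frac{16}{15}$. The first $x_j>1$ is at most $\max\{4,x_0\}$. From there on, each term is at most a quarter of the preceding one. Since $\frac{16}{15}+\frac{16}3<7$, this proves \eqref{eq:sum}.

Finally, $\xi^j=\sum_{i<j}(r_{k_{i+1}}\cdots r_{k_{j-1}})(H)e^i$, which gives the first bound in \eqref{eq:chain}. Apply \eqref{eq:sum} to the levels $k_{i+1},\dots,k_J$. By the spectral theorem, the contribution of $e^i$ to the $\ell^2$ norm in \eqref{eq:chain} is at most $7\|\max\{1,4^{k_{i+1}}H\}e^i\|\le28\|e^i\|_{(k_i)}$. The triangle inequality completes the proof.
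\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
Number the steps of the cycle from zero. Let $\beta=\|O\|\le c_1\le1$. By \eqref{eq:O}, $\|O_n\|\le\beta$ for all $n$. Put $K=700R$ and $w_n=s_n(\|\cH Z_n\|_*^2+\beta^2)^{1/2}$. If $\|Z_n\|_*\le4R$ and $Kw_n\le\frac12$, then Lemma \ref{lem:step}, with $\Gamma_n\le2$ and $\sigma_n\le5R$, shows that $X_{n+1}$ is invertible and
\begin{equation}\label{eq:model}
\omega_n\le7w_n,\qquad\|F_n\|_*\le Kw_n^2 .
\end{equation}

We represent $\beta$ by an additional slow mode. Choose $h_0\in(0,1]$ with $h_0\sum_ns_n\le\frac12$, and set
\[
\zeta_0=2\beta/h_0,\qquad\zeta_{n+1}=(1-s_nh_0)\zeta_n ,
\]
so that $\beta\le h_0\zeta_n\le2\beta$. On $\mathcal X\oplus\mathbb R$, let $H=\cH\oplus h_0$ and $z_n=K(Z_n,\zeta_n)$. Then $Kw_n\le s_n\|Hz_n\|$, and $4^k\|Hz_0\|\le2Kg\le\varepsilon_0$ for small $c_1$.

Suppose that there is a first step $\nu$ of the cycle at which $\|Z_\nu\|_*>4R$ or $s_\nu\|Hz_\nu\|>\frac12$. In that case, redefine the later states by $z_{n+1}=(I-s_nH)z_n$ for $n\ge\nu$. Whether or not $\nu$ exists, \eqref{eq:model} shows that $(z_n)$ is an orbit of $\mathsf C_k$, and that each defect is also at most $\frac12s_n\|Hz_n\|$. Theorem \ref{thm:stab} gives
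\[
\|z_n-z_0\|\le74Kg,\qquad s_n\|Hz_n\|\le2\|z_{n+1}-z_n\|\le296Kg .
\]
For small $c_1$, these bounds exclude the existence of $\nu$. They then give $\|Z_n-Z\|_*\le74g$ and $\omega_n\le7\cdot296g$. The same theorem gives $K\|e\|_{(k)}\le K_0(2Kg)^2$, which is the last assertion.
\end{proof}

\end{document}
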